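# Mobile Geo-Location Advertising with Unknown Ad Fatigue

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile geo-location advertising, a user receives ads while moving along a path, and each ad lowers the attention paid to later ones. The mechanisms proposed for this setting take the user's fatigue curve as input. We ask how much welfare can be guaranteed without it. When a user can receive at most $L$ ads, the best worst-case ratio that a randomized advertising plan can achieve for all curves at once is exactly the Landau constant

$$G_L=\sum_{i=0}^{L-1}\binom{2i}{i}^2 16^{-i}=\frac{\ln L}{\pi}+O(1).$$

This holds both for a single path, where polynomial time suffices, and for a tree of paths. For deterministic plans the exact ratio is $(1+\sqrt{4L-3})/2$. We also give two polynomial-time pay-per-visit mechanisms that never use the curve and are truthful in expectation for every curve. The first, which may give rebates, has ratio $G_L+1$ on a single path when each ad is relevant at only one node. The second has ratio $O(\log L)$ for arbitrary trees and qualities, which is optimal up to a constant factor.

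## 1 Introduction

Mobile geo-location advertising sends a user ads, such as coupons for nearby shops, as the user moves through a city. Gatti, Rocco, Ceppi and Gerding (2014) proposed an economic model in which each ad is discounted according to the number of ads received before it. We call this sequence of discounts the *fatigue curve*. Their truthful mechanisms use the curve to choose both the plan and the payments. Yet the curve differs between users, and for a new user it is unknown. We therefore ask what a mechanism can guarantee for *every curve simultaneously*.

In sponsored search with position-dependent discounts, the allocation question has a simple answer: sorting the ads by expected value is optimal for every curve. Gatti et al. (2015) study truthful mechanisms when these discounts must be learned. When the chosen items must form a matching, but the best ones still count first, one obtains the *robust matching* problem. Hassin and Rubinstein (2002) achieve ratio $\sqrt2$ for it, and Matuschke, Skutella and Soto (2018) achieve $\ln4$ with randomization. Kobayashi and Takazawa (2017) give logarithmic guarantees for general independence systems. For identical items in unknown supply, Babaioff, Blumrosen and Roth (2010) obtain a truthful logarithmic approximation by guessing the supply.

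However, in all these settings the most valuable items can be put first. In geo-location advertising the user's path fixes the order, and the best ad may come last. Stream advertising has the same feature, but the guarantees of Ieong, Mahdian and Vassilvitskii (2014) and of Zhang, Sarpe and Gionis (2025) assume a known rate of decay. Gatti et al. (2014) do examine a rule that ignores fatigue, namely maximum-weight assignment. Its guarantee vanishes as fatigue grows, and they show that it is not monotone, so no payments make it truthful.

We determine the exact cost of not knowing the curve, for every $L$. The optimal rule draws a random cap on the number of ads and uses the heaviest plan under that cap. Caps and random guessing appear in the works above. Our contribution is the distribution of the cap and its sharp analysis, which leads to the constants that Landau (1913) found for partial sums of bounded power series. We then add incentives. On a restricted domain that contains the worst-case instance, truthfulness in expectation adds at most $1$ to the ratio. In general it costs at most a constant factor.

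## 2 Problem Statement

We use the model of Gatti et al. (2014), except that the mechanism is not told the curve.

**User mobility model.** The user's possible paths form a rooted tree with node set $N$. Node $n$ is reached with known probability $\alpha_n$. The root has depth $1$.

**Advertising model.** Each advertiser $a\in A$ has one ad, a private reward $r_a>0$ per visit, and a known quality $q_{a,n}\in[0,1]$ at each node. We assume that not all products $\alpha_nq_{a,n}$ vanish. A *plan* $\theta$ assigns at most one ad to each node and never repeats an ad on a path. The *rank* $c(\theta,n)$ is the number of ads assigned to proper ancestors of $n$. Let $L$ be the smaller of $|A|$ and the largest depth, so that no user receives more than $L$ ads.

**User attention model.** A *curve* is any sequence $1=\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_{L-1}\ge0$. Equivalently, $\Lambda_c=\prod_{i=1}^c\lambda_i$ for continuation probabilities $\lambda_i\in[0,1]$. The visit through rate of $a$ is

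$$VTR_a(\theta)=\sum_{n:\theta(n)=a}\alpha_n\,\Lambda_{c(\theta,n)}\,q_{a,n}.$$

The social welfare is $SW_\Lambda(\theta)=\sum_a r_aVTR_a(\theta)$, and its maximum over plans is $OPT_\Lambda$.

**Mechanism design problem.** An *oblivious* mechanism maps reports $\hat r_a>0$ to a random plan and to prices per visit, without access to $\Lambda$. Its allocation function has *ratio* $\rho\ge1$ if, under truthful reports,

$$\mathbb E[SW_\Lambda(\theta)]\ge OPT_\Lambda/\rho\qquad\text{for every curve }\Lambda .$$

We call the mechanism *truthful* if, for every curve and all reports of the others, reporting $r_a$ maximizes the expected utility of $a$. The advertisers may therefore know the curve. The mechanism is *individually rational* (IR) if no price exceeds the corresponding report. It is *weakly budget balanced* (WBB) if every expected payment is nonnegative for every curve.

**Capped plans.** The *weight* of a plan is its welfare without fatigue. An *$m$-plan* has at most $m$ ads on every path. Let $\theta_m$ be an $m$-plan of maximum weight $F(m)$, and put $F(m)=0$ for $m\le0$. Define

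$$w_i=F(i+1)-F(i)\ge0,\qquad 0\le i<L .$$

Let $S_k(\theta)$ be the total weight of the ads of $\theta$ with rank below $k$. This is the welfare under the *step curve* $\Lambda_c=\mathbf 1[c<k]$, and its maximum is $F(k)$.

Every curve is a mixture of step curves, with coefficients $\mu_k=\Lambda_{k-1}-\Lambda_k$, where $\Lambda_L=0$. Hence

$$SW_\Lambda(\theta)=\sum_{k=1}^L\mu_kS_k(\theta),\qquad OPT_\Lambda\le\sum_{k=1}^L\mu_kF(k)=\sum_{i=0}^{L-1}\Lambda_iw_i .$$

A random plan therefore has ratio $\rho$ if and only if $\mathbb E[S_k]\ge F(k)/\rho$ for all $k$. This in turn is equivalent to

$$\mathbb E[SW_\Lambda(\theta)]\ge\frac1\rho\sum_i\Lambda_iw_i\qquad\text{for every curve }\Lambda. \tag{1}$$

**The Landau constants.** Let $g_i=\binom{2i}{i}4^{-i}$. This sequence decreases from $g_0=1$ and has generating function $(1-z)^{-1/2}$, so

$$\sum_{i+j=m}g_ig_j=1\qquad\text{for all }m\ge0. \tag{2}$$

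Put $G_L=\sum_{i<L}g_i^2$. Classically, this constant carries the index $L-1$. It satisfies $G_L=\frac1\pi\ln L+1.066\ldots+o(1)$ (Landau 1913; Watson 1930).

## 3 Single-Path Case

We begin with one path, where $\alpha_n=1$ and a plan is a matching between ads and nodes. Some statements also hold for trees, and we say so when they do.

### 3.1 Optimal Oblivious Allocation

The difficulty is already visible with two nodes.

**Example 1.** An ad of weight $1/2$ is relevant only at the first node, and an ad of weight $1$ only at the second. If the user heeds one ad, the first should be skipped. If the user heeds two, both should be shown. Showing both with probability $2/5$, and only the second otherwise, gives $\mathbb E[S_1]=\frac45$ and $\mathbb E[S_2]=\frac45\cdot\frac32$. The ratio is $5/4=G_2$.

**Proposition 1.** *For every $L$ there is a single-path instance, with each ad relevant at one node, on which no random plan has ratio below $G_L$.*

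*Proof.* Take nodes $n_1,\dots,n_L$ in path order. Ad $a_i$ has reward $g_{L-i}$, quality $1$ at $n_i$, and quality $0$ elsewhere. Then $w_i=g_i$.

Consider the curve $\Lambda=g$. Deleting a zero-quality ad never lowers welfare, so consider a plan with $m+1$ ads, each at its own node. The ad of rank $c$ is followed by $m-c$ ads, so its reward is at most $g_{m-c}$. By (2), the welfare is at most $\sum_{c\le m}g_cg_{m-c}=1$. Inequality (1) now gives $1\ge G_L/\rho$. ∎

The matching upper bound has two ingredients. The first says that the early ads of an optimal capped plan cannot be too light.

**Proposition 2.** *On any tree, $S_k(\theta_m)\ge F(m)-F(m-k)$. Consequently, for every curve and $0\le m<L$,*

$$SW_\Lambda(\theta_{m+1})\ge\sum_{i+j=m}\Lambda_iw_j .$$

*Proof.* For $k\ge m$ the first claim is an equality. For $k<m$, delete from $\theta_m$ all ads of rank below $k$. What remains is an $(m-k)$-plan of weight $F(m)-S_k(\theta_m)$, and this weight is at most $F(m-k)$.

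It follows that $S_k(\theta_{m+1})\ge\sum_{i=0}^{\min\{k-1,m\}}w_{m-i}$. Multiplying by $\mu_k$ and summing over $k$ gives the second claim. ∎

The second ingredient is the distribution of the cap. All sequences of length $L$ below are extended by zeros.

**Proposition 3.** *Let $b_0\ge\dots\ge b_{L-1}\ge0$ with $b_0>0$. The system*

$$\sum_{j\ge0}h_{i+j}\,b_j=b_i,\qquad 0\le i<L, \tag{3}$$

*has a unique solution $h(b)=(h_0,\dots,h_{L-1})$. It is nonnegative and satisfies $\sum_mh_m\le G_L$.*

*Proof.* The system is triangular with diagonal $b_0$, so it has a unique solution. Put $d_j=(b_{j-1}-b_j)/b_0\ge0$ for $j\ge1$. Equation (3) holds trivially for $i=L$. Subtracting equation $i+1$ from equation $i$ gives

$$h_i=d_{i+1}+\sum_{j\ge1}d_jh_{i+j}. \tag{4}$$

Downward induction shows that $h\ge0$. Then (3) gives $h_i\le b_i/b_0$, so $h$ vanishes outside the initial segment $I=\{i:b_i>0\}$.

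We now apply (2), the arithmetic–geometric mean inequality, symmetry in $i$ and $j$, and (3):

$$
\begin{aligned}
\sum_mh_m=\sum_{i,j\in I}h_{i+j}\,g_ig_j
&\le\sum_{i,j\in I}\frac{h_{i+j}}2\left(g_i^2\frac{b_j}{b_i}+g_j^2\frac{b_i}{b_j}\right)\\
&=\sum_{i\in I}\frac{g_i^2}{b_i}\sum_{j\in I}h_{i+j}b_j=\sum_{i\in I}g_i^2\le G_L .
\end{aligned}
$$

∎

This estimate is the Schur test for the Hankel matrix $(h_{i+j})$, combined with Landau's use of the square root of $1/(1-z)$.

For every sequence $v$, equation (3) gives

$$\sum_mh_m(b)\sum_{i+j=m}v_ib_j=\sum_iv_ib_i. \tag{5}$$

In particular, for nonnegative $v$ and for $b$ as in Proposition 3,

$$\sum_{i<L}v_ib_i\le G_L\max_{m<L}\sum_{i+j=m}v_ib_j, \tag{6}$$

with equality at $v=b=g$.

**Allocation function algorithm.** Algorithm $f_O$ computes $\theta_1,\dots,\theta_L$ by minimum-cost flow. The maximum weight of a matching with at most $m$ edges is concave in $m$ (see Matuschke, Skutella and Soto 2018, Section 2.3), so $w$ is nonincreasing. The algorithm solves (3) with $b=w$, draws $m$ with probability proportional to $h_m(w)$, and returns $\theta_{m+1}$.

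**Proposition 4.** *On a single path with arbitrary qualities, $f_O$ runs in polynomial time and has ratio $G_L$. This ratio is optimal.*

*Proof.* After the flow computations, solving (3) takes $O(L^2)$ arithmetic operations. By Proposition 2 and (5),

$$\sum_mh_m(w)\,SW_\Lambda(\theta_{m+1})\ge\sum_i\Lambda_iw_i$$

for every curve. Dividing by $\sum_mh_m(w)\le G_L$ gives (1). Optimality is Proposition 1. ∎

**Constant continuation probability.** The experiments of Gatti et al. (2014) use curves of the form $\Lambda_c=\lambda^c$. Knowing that the curve has this form, without knowing $\lambda$, saves at most a factor of two.

**Proposition 5.** *On the instance of Proposition 1, if a random plan obtains $OPT_\Lambda/\rho$ for every curve $\Lambda_c=\lambda^c$ with $0<\lambda<1$, then $\rho\ge G_L/2$.*

*Proof.* For $b_i=\lambda^i$, the solution of (3) is $h_i=\lambda^i-\lambda^{i+2}$ for $i<L-1$ and $h_{L-1}=\lambda^{L-1}$. Its sum is $1+\lambda-\lambda^L\le2$. Proposition 2 and (5), with $v=w=g$, give $OPT_\Lambda\ge\frac12\sum_{i<L}\lambda^ig_i$.

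Average over $\lambda$ with the arcsine density $1/(\pi\sqrt{\lambda(1-\lambda)})$, whose $i$-th moment is $g_i$. Welfare is linear in the curve, so the expected welfare of the plan under $\Lambda=g$ is at least $G_L/(2\rho)$. The proof of Proposition 1 shows that it is at most $1$. ∎

**Deterministic plans.** Without randomization the loss is polynomial in $L$.

**Proposition 6.** *The best worst-case ratio of a deterministic plan, on a single path or on trees, is $D_L=(1+\sqrt{4L-3})/2$.*

*Proof.* Write $D=D_L$, so that $D=1+(L-1)/D$.

For the lower bound, change the rewards in Proposition 1 to $1/D$ for the first $L-1$ ads and $1$ for the last. Then $F(1)=1$ and $F(L)=D$. If the first ad shown is $a_L$ at $n_L$, then $S_L=1$. Otherwise $S_1\le1/D$.

For the upper bound, let $\tau=F(1)/D$ and choose $m\in\{1,\dots,L\}$ maximizing $F(m)-m\tau$. Since $F(1)\ge\tau$, this $m$ is also a maximizer over $\{0,\dots,L\}$. The ads of any one rank form a $1$-plan, so $F(k)\le kF(1)$. For $k\le m$, Proposition 2 gives

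$$S_k(\theta_m)\ge F(m)-F(m-k)\ge k\tau\ge F(k)/D .$$

For $k>m$, we have $F(k)\le F(m)+(L-1)\tau\le DF(m)=DS_k(\theta_m)$. ∎

### 3.2 Mechanism in a Restricted Domain

Call the ads *local* if each ad $a$ has positive quality, denoted $q_a$, at no more than one node. This describes a user who enters a shop only when standing next to it. The instance of Proposition 1 is local.

Discard the nodes at which every quality is zero. At most $L$ nodes remain. Since $G_L$ increases with $L$, we may redefine $L$ to be their number. The *leader* of a node is its ad of largest weight $q_a\hat r_a$, with all ties broken by a fixed order. The sorted weights of the leaders are $w_0\ge\dots\ge w_{L-1}>0$, and $\theta_{m+1}$ shows the best $m+1$ leaders.

An advertiser's report changes the distribution of the cap. The next proposition controls this effect.

**Proposition 7.** *Let $b$ be positive and nonincreasing, and put $H_k(b)=\sum_{m\ge k}h_m(b)$. Then, for $0\le j<L$,*

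$$\frac{\partial H_k}{\partial b_j}\le0\quad(k>j),\qquad\frac{\partial H_j}{\partial b_j}\ge-\frac{b_j}{b_0^2}.$$

*Proof.* Let $d(z)=\sum_{i=1}^Ld_iz^i$, with $d_i$ as in (4). Its coefficients are nonnegative and sum to $1$. Write $U(z)=1/(1-d(z))=\sum_tu_tz^t$, with $u_t=0$ for $t<0$. Then $u_0=1$ and $u_t\ge0$. Since $(1-z)\sum_ib_iz^i=b_0(1-d(z))$, we have

$$\sum_{t=0}^mu_tb_{m-t}=b_0\qquad\text{for all }m\ge0 .$$

Let primes denote derivatives with respect to $b_j$. Differentiating (3) gives $\sum_{m\ge i}h'_mb_{m-i}=\mathbf 1[i=j]-h_{i+j}$. Multiply by $u_{i-k}$ and sum over $i\ge k$ to obtain

$$b_0H'_k=u_{j-k}-\sum_{t\ge0}u_th_{j+k+t}. \tag{7}$$

This proves the first claim.

For the second, we show that for every $i\ge0$,

$$\sum_{t\ge1}u_th_{i+t}\le1. \tag{8}$$

Unrolling (4) gives $h_m=\sum_su_sd_{m+1+s}$. The left side of (8) is therefore the finite sum $\sum_se_sd_{i+1+s}$, where $\sum_se_sz^s=U(U-1)=d/(1-d)^2$.

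Let $\varphi=\eta d$ with $0<\eta<1$, so that $|\varphi|<1$ on the closed unit disc. The finite sum is the limit, as $\eta\to1$, of the $(i+1)$-th Fourier coefficient on the unit circle of

$$\varphi\cdot\overline{\left(\frac{\varphi}{(1-\varphi)^2}\right)}=\frac{1}{(1-\bar\varphi)^2}-\frac{1-|\varphi|^2}{(1-\bar\varphi)^2}.$$

The first term on the right has no positive frequencies. The second has modulus $\operatorname{Re}\frac{1+\varphi}{1-\varphi}$, whose mean over the circle is $1$ because $\varphi(0)=0$. The coefficient is thus at most $1$, which proves (8).

Finally, (7) and (8) give $b_0H'_j\ge-h_{2j}\ge-b_{2j}/b_0\ge-b_j/b_0$. ∎

**Allocation function algorithm.** We add a quadratic term that offsets the possible negative derivative. With $w_L=0$, define

$$Z_0=G_L+1,\qquad Z_k=H_k(w)+\frac{w_k^2}{2w_0^2}+\frac{L-k}{2L}\quad(1\le k\le L),$$

and put $z_m=Z_m-Z_{m+1}$. Then $z_m\ge h_m(w)+\frac1{2L}$ for all $0\le m<L$, where the case $m=0$ uses $H_0\le G_L$. Algorithm $f_R$ returns $\theta_{m+1}$ with probability $z_m/Z_0$.

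**Proposition 8.** *For local ads on a single path, $f_R$ has ratio $G_L+1$. For every curve, each advertiser's expected visit through rate is nondecreasing in its report.*

*Proof.* The ratio follows from $z_m\ge h_m(w)$, as in Proposition 4.

Fix a curve, an advertiser $a$, and the other reports. While $a$ is not a leader, its rate is zero. The leaders of the other nodes do not depend on its report. Let $c_m$ be the rank of $a$ in the plan consisting of $a$ and the best $m$ of those leaders. Then $c_0\le\dots\le c_{L-1}$, and these numbers do not depend on $\hat r_a$. Set $c_L=L$.

When $a$ is a leader in sorted position $j$, its expected rate is

$$\frac{q_a}{Z_0}\sum_{m=j}^{L-1}z_m\Lambda_{c_m}=\frac{q_a}{Z_0}\sum_{k=j+1}^{L}(\Lambda_{c_{k-1}}-\Lambda_{c_k})(Z_j-Z_k). \tag{9}$$

While $j$ is fixed, raising the report raises only $w_j$. By Proposition 7, each $Z_k$ with $k>j$ is nonincreasing. Also, $Z_j$ is constant if $j=0$, and has derivative $H'_j+w_j/w_0^2\ge0$ otherwise. So the right side of (9) is nondecreasing.

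When $a$ overtakes another leader, the sorted vector $w$ changes continuously, and so does $z$. The index $j$ falls, which adds nonnegative terms to the left side of (9). ∎

**Economic mechanism.** The payment formula of Myerson (1981) involves the unknown curve, so we implement it separately for each cap. We estimate its integral by sampling, as in Archer et al. (2003), and allow rebates, as in Babaioff, Kleinberg and Slivkins (2015).

Let $y_m(s)$ be the probability that $f_R$ draws $m$ and shows $a$ when $a$ reports $s$. If $m$ is drawn and $a$ is shown, draw $s$ uniformly from $(0,\hat r_a)$ and charge, per visit,

$$\hat r_a\left(1-\frac{y_m(s)}{y_m(\hat r_a)}\right).$$

Each price needs one uniform random number and one further solution of (3).

**Proposition 9.** *For local ads on a single path, $f_R$ with these prices is oblivious, truthful, IR and WBB. Individual prices may be negative.*

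*Proof.* Fix a curve. The expected rate of $a$ at report $s$ is $V(s)=q_a\sum_my_m(s)\Lambda_{c_m}$. Every $z_m$ is positive, so $y_m(\hat r_a)=0$ implies $y_m(s)=0$ for all $s<\hat r_a$. The expected payment is therefore

$$q_a\sum_m\Lambda_{c_m}\left(\hat r_ay_m(\hat r_a)-\int_0^{\hat r_a}y_m(s)\,ds\right)=\hat r_aV(\hat r_a)-\int_0^{\hat r_a}V(s)\,ds .$$

Since $V$ is nondecreasing, this is nonnegative. For the same reason, the loss from reporting $\hat r_a$ instead of $r_a$, which equals $\int_{\hat r_a}^{r_a}(V(s)-V(\hat r_a))\,ds$, is nonnegative. No price exceeds $\hat r_a$ or depends on $\Lambda$. ∎

## 4 Multi-Path Case

We now allow an arbitrary tree and arbitrary qualities.

### 4.1 Optimal Oblivious Allocation

Plans are no longer matchings, so we cannot assume that $w$ is nonincreasing. However, (6) needs only one monotone sequence, and the curve supplies it. We pass from a known curve to an unknown one by the minimax theorem, which Matuschke, Skutella and Soto (2018) use to relate robust and priority matchings.

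**Proposition 10.** *On every tree, some lottery over $\theta_1,\dots,\theta_L$ has ratio $G_L$. Given these plans, it can be found in polynomial time.*

*Proof.* Consider the zero-sum game in which the platform chooses $m$, an adversary chooses $k$, and the platform receives $S_k(\theta_m)/F(k)$.

Let $\nu$ be a mixed strategy of the adversary. Put $C=\sum_k\nu_k/F(k)$, and let $\Lambda$ be the curve with $\mu_k=\nu_k/(CF(k))$. Then $\sum_i\Lambda_iw_i=1/C$. By Proposition 2 and (6), with $b=\Lambda$ and $v=w$, some $m$ satisfies

$$\sum_k\nu_k\frac{S_k(\theta_m)}{F(k)}=C\cdot SW_\Lambda(\theta_m)\ge\frac1{G_L}.$$

The minimax theorem gives a lottery with $\mathbb E[S_k]\ge F(k)/G_L$ for every $k$. Linear programming finds it. ∎

Together with Proposition 1, this shows that uncertainty about the path does not change the optimal ratio.

**Complexity issues.** To avoid computing the plans $\theta_m$ exactly, let $X_m$ be the set of vectors $x\ge0$ satisfying

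$$\sum_ax_{a,n}\le1,\qquad\sum_{n\in p}x_{a,n}\le1,\qquad\sum_{n\in p}\sum_ax_{a,n}\le m$$

for all nodes $n$, ads $a$ and root-to-leaf paths $p$. Its integer points are the $m$-plans. Set $\beta=1$ for a single path and $\beta=3$ otherwise. The next proof uses the iterative packing method of Parekh (2011).

**Proposition 11.** *Given $x\in X_m$, one can compute in polynomial time a lottery over $m$-plans with $\Pr[\theta(n)=a]=x_{a,n}/\beta$ for all $a$ and $n$.*

*Proof.* On a single path, $X_m$ is an integral flow polytope, and we decompose $x$ into vertices.

On a tree, start with the empty plan and process the pairs $(a,n)$ by increasing depth. The pair can be added to a plan of the current lottery unless one of the following holds:

- Node $n$ is occupied. This has probability at most $(1-x_{a,n})/3$.
- Ad $a$ is assigned to an ancestor of $n$. This has probability at most $1/3$.
- The proper ancestors of $n$ carry $m$ ads. This has probability at most $1/3$, by Markov's inequality.

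The remaining plans have total probability at least $x_{a,n}/3$. Add the pair on exactly that much probability, splitting at most one plan into two. The final lottery has at most $|A||N|+1$ plans. ∎

**Proposition 12.** *On every tree, ratio $3G_L$ is achievable in polynomial time.*

*Proof.* For each $m$, maximize the weight over $X_m$ and take the heaviest plan in the lottery of Proposition 11. Its weight is at least $F(m)/3$. Let $\mathcal F$ consist of these $L$ plans and of all plans obtained from them by deleting the ads below some rank.

Let $\tilde F(m)\ge F(m)/3$ be the maximum weight of an $m$-plan in $\mathcal F$. The family is closed under the deletion used in Proposition 2. The proofs of Propositions 2 and 10 therefore apply to $\tilde F$ and its maximizers. They give a lottery with $\mathbb E[S_k]\ge\tilde F(k)/G_L$ for all $k$. ∎

### 4.2 Approximate Mechanism

With general qualities, a higher report can move an ad to a later node, where the user may have stopped paying attention. This is the source of the non-monotonicity found by Gatti et al. (2014).

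We remove it by giving every selected ad the same distribution of ranks. The unknown curve then multiplies the utilities of all competing advertisers by one common factor. Liu et al. (2026) make service independent of position by thinning, in a cascade model with known click probabilities. Since our curve is unknown, we equalize the ranks themselves, by shifting the plan and showing some ads for free.

**Allocation function algorithm.** Let $M$ be the largest power of two with $2M-1\le L$. Form the list $1,2,4,\dots,M$ and append two further copies of $M$. Give each entry $m$ the weight $\omega_m=2+2m/M$. The total weight is

$$\Omega=2\log_2M+14-2/M\le2\log_2(L+1)+12 .$$

Algorithm $f_S$ works as follows.

1. Draw an entry $m$ with probability $\omega_m/\Omega$. Draw a uniformly random set $B$ of $m-1$ advertisers, called *fillers*, and list them in a fixed order.
2. Write $Q_a(x)=\sum_n\alpha_nq_{a,n}x_{a,n}$. Maximize $\sum_a\hat r_aQ_a(x)$ over $x\in X_m$, subject to $x_{a,n}=0$ whenever $a\in B$ or $n$ has depth below $m$.
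3. Draw an $m$-plan $\theta$ with marginals $x/\beta$. Independently, draw a shift $s$ uniformly from $\{-(m-1),\dots,m-1\}$.
4. Keep an ad of rank $j$ in $\theta$ if and only if $0\le j+s<m$. If $s>0$, show the $i$-th filler at every node of depth $i$, for $i=1,\dots,s$.

The output is a plan, because $\theta$ uses neither the fillers nor their nodes.

**Economic mechanism.** Following Lavi and Swamy (2011), we use the Vickrey–Clarke–Groves (VCG) transfers of the linear program. For $a\notin B$, let $T_a$ be the optimum of step 2 without $a$, minus $\sum_{a'\ne a}\hat r_{a'}Q_{a'}(x)$. The feasible region is downward closed and $x$ is optimal, so $0\le T_a\le\hat r_aQ_a(x)$. Advertiser $a$ pays $T_a/Q_a(x)$ per visit, or nothing if $Q_a(x)=0$. Fillers pay nothing.

**Proposition 13.** *For arbitrary trees and qualities, this mechanism is oblivious, truthful and runs in polynomial time. Every price lies in $[0,\hat r_a]$. Its ratio is at most $\beta\,(2\log_2(L+1)+12)$, where $\beta=1$ on a single path and $\beta=3$ otherwise.*

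*Proof.* Obliviousness, the running time and the price bounds follow from the construction.

*Truthfulness.* Fix $m$ and $B$, which do not depend on the reports. A filler's outcome does not depend on its report.

Now consider an ad of rank $j$ in $\theta$ that is kept. If $s\le0$, exactly $-s$ of its predecessors are deleted. If $s>0$, none is deleted and $s$ fillers precede it. In both cases its final rank is $j+s$. Thus, whatever $j$ is, the ad receives each rank in $\{0,\dots,m-1\}$ with probability $1/(2m-1)$.

The expected rate of $a\notin B$ is therefore $\sigma Q_a(x)/\beta$, where

$$\sigma=\frac{\Lambda_0+\dots+\Lambda_{m-1}}{2m-1}.$$

Its expected utility is $(\sigma/\beta)(r_aQ_a(x)-T_a)$. This is a fixed positive multiple of its VCG utility in step 2, so it is maximized by reporting $r_a$.

*Ratio.* Fix the step curve $k$, and split $\theta_k$ into one piece for each entry of the list. The entries $m=1,2,4,\dots,M$ receive the ads of ranks $m-1,\dots,2m-2$. The two appended entries receive the next two blocks of $M$ ranks. Since $L\le4M-2$, this covers all ranks.

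The piece of entry $m$ is an $m$-plan on nodes of depth at least $m$, and it is empty unless $m\le k$. Let $W$ be its weight. Since $|A|-m+1\ge M$, removing the fillers leaves expected weight

$$\frac{|A|-m+1}{|A|}\,W\ge\frac{M}{M+m}\,W .$$

What is left is feasible in step 2. For $m\le k$ we have $\sigma=m/(2m-1)\ge1/2$. Conditional on this entry, the expected welfare is thus at least $W/(\beta\omega_m)$. Averaging over the entries gives $\mathbb E[S_k]\ge F(k)/(\beta\Omega)$. ∎

By Proposition 1, this ratio is optimal up to a constant factor, even among rules that are neither truthful nor polynomial-time.

## 5 Numerical Evaluation

The table evaluates the exact worst-case ratios proved above. It involves no simulation.

| $L$ | 2 | 10 | 30 | 50 | 100 |
|---|---|---|---|---|---|
| Randomized, $G_L$ | 1.25 | 1.79 | 2.15 | 2.31 | 2.53 |
| Deterministic, $D_L$ | 1.62 | 3.54 | 5.91 | 7.52 | 10.46 |

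The experiments of Gatti et al. (2014) have 30 advertisers, so $L\le30$. On every instance of that size, a single lottery obtains more than 46% of the optimal welfare under every curve. The best worst-case guarantee of a deterministic plan at $L=30$ is below 17%. The bound of Proposition 13 has much larger constants and is mainly of asymptotic interest.

## 6 Conclusions and Future Works

We determined the welfare lost in mobile geo-location advertising when the fatigue curve is unknown. The optimal ratio is $G_L$ with randomization and $D_L$ without it, for one path and for many. Truthfulness in expectation adds at most $1$ to the randomized ratio for local ads on a single path, if rebates are allowed. In the full model, the best ratio of a polynomial-time mechanism that is truthful in expectation is $\Theta(\log L)$.

We have not determined the leading constant for truthful mechanisms with general qualities. It also remains open whether ratio $(1+o(1))G_L$ is achievable on trees in polynomial time.
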